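# Deblurring photon counts into photon counts and application to posterior sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed Poisson diffusion models solve one inverse problem exactly for every prior, namely Poisson denoising. We ask whether other linear Poisson inverse problems reduce to this one. Given blurred, projected or background-contaminated counts $Y\sim\mathrm{Pois}(Ax+b)$, can one produce clean counts $Z\sim\mathrm{Pois}(tx)$ without knowing the image $x$, and how large can the exposure $t$ be?

Fisher information suggests a limit $t\le\Lambda$. For images with $d$ pixels of intensity at least one, we give an explicit algorithm that reaches $t=(1-\delta)\Lambda$ with total variation error $O(d\delta^{-3}e^{-c\delta^3\Lambda})$. The constants are universal, and individual detectors may receive arbitrarily few photons. Neither the limit $\Lambda$ nor the exponent $3$ can be improved. For a fixed invertible blur or a fixed background, order $\log d$ photons per pixel are necessary as well as sufficient. Below this level, even an extremely accurate Poisson denoiser may be of no help to any algorithm that calls it polynomially many times.

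## 1 Introduction

Diffusion models are widely used as priors in Bayesian inverse problems, but few of the resulting samplers come with guarantees. Guidance methods such as DPS (Chung et al., 2023) rest on uncontrolled approximations. Posterior sampling is intractable in general (Gupta et al., 2024), and efficient algorithms typically assume a property of the prior such as log-concavity (Xun et al., 2025).

Denoising is the exception. Pellerin et al. (2026) introduced *mixed Poisson diffusion models* (MPDMs), which generate $X\sim\pi$ from the denoiser $K^\pi_t(z)=\mathbb E[X\mid Z_t=z]$, where $Z_t\sim\mathrm{Pois}(tX)$. For an observation $y$ of $\mathrm{Pois}(aX)$, they showed that the posterior has denoiser $K^\pi_{t+a}(z+y)$. The resulting sampler, PDPS, introduces no posterior approximation, whatever the prior. For deblurring and tomography they return to approximate methods.

We ask whether one can instead transform the data so that PDPS applies. With Gaussian noise this is elementary: invert the operator, then add noise until the covariance is isotropic. With photons, the available operations are to delete counts, move them at random and add new ones. These implement nonnegative matrices, whereas the inverse of a blur has negative entries. Even the removal of a known background is unclear, since $Y-b$ is not Poisson distributed.

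The answer depends on how the number of photons per pixel compares with $\log d$. We make three contributions.

- In Section 2.1, we determine the *optimal exposure* of the converted counts for every nonnegative operator and background, in the regime $\Lambda\gg\log d$. We also identify the worst-case second-order loss, up to a factor $(\log\Lambda)^{1/3}$.
- In Section 2.2, we give the *conversion algorithm*. Its main step turns a high-dimensional Poisson statistic into a Gaussian vector with exponentially small error, using one scalar random draw per photon.
- In Section 3, we apply these results to *posterior sampling*. Above the logarithmic threshold, PDPS applies after conversion for every prior. Below it, we rule out conversion and prove a superpolynomial lower bound on the number of denoiser calls.

**Notation.** $\mathrm{Pois}(\mu)$ has independent coordinates with means $\mu_j$. We write $D_x=\mathrm{diag}(x)$, $\varphi_S$ for the density of $\mathrm N(0,S)$, $\Phi$ for the standard normal distribution function, and $\mathrm{TV}(P,Q)=\sup_B\{P(B)-Q(B)\}$. Vector inequalities are coordinatewise, and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive universal constants whose values may change.

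## 2 Conversion of Poisson observations

Throughout, the image $x$ belongs to $\mathsf X=[1,R]^d$. The observation is
$$Y\sim\mathrm{Pois}(\mu(x)),\qquad \mu(x)=Ax+b,\qquad A\in\mathbb R_+^{d_y\times d},\quad b\in\mathbb R_+^{d_y}.$$
We denote the rows of $A$ by $A_j\in\mathbb R^d$ and discard detectors with $\mu_j\equiv0$. Proofs are given in Appendices A and B.

### 2.1 The optimal exposure

**Definition 1.** A *conversion* is a Markov kernel $Q$ from $\mathbb N^{d_y}$ to $\mathbb N^d$. The *conversion error* at exposure $t$ is
$$\mathcal E(t)=\inf_Q\ \sup_{x\in\mathsf X}\ \mathrm{TV}\big(\mathrm{Pois}(\mu(x))\,Q,\ \mathrm{Pois}(tx)\big).$$

This is the deficiency of Le Cam (1964). It is non-decreasing in $t$, since counts can be thinned.

The Fisher information of $Y$ is $\mathcal I(x)=\sum_jA_jA_j^\top/\mu_j(x)$, and that of $\mathrm{Pois}(tx)$ is $tD_x^{-1}$. We define the *effective exposure* as
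$$\Lambda=\max\{t\ge0:\ \mathcal I(x)\succeq tD_x^{-1}\ \text{ for all }x\in\mathsf X\}.\tag{1}$$

**Example 1.** For a background, $A=a\mathrm I_d$ and $b=a\beta\mathbf 1$, we have $\Lambda=a/(1+\beta)$. For a blur, let $A=aH$ and $b=0$, where $H$ is doubly stochastic with smallest singular value $\varsigma$. Then $a\varsigma^2/R\le\Lambda\le a\varsigma^2$.

**Theorem 1.** *For all $A,b,R$ with $\Lambda>0$ and all $\delta\in(0,1)$, Algorithm 1 below achieves*
$$\mathcal E\big((1-\delta)\Lambda\big)\le C\,d\,\delta^{-3}\exp(-c\,\delta^3\Lambda).$$

Given $\Lambda$, the bound does not depend on the number of detectors, their individual counts, the conditioning of $A$ or the dynamic range $R$. In particular, the exposure $(1-o(1))\Lambda$ is attainable whenever $\Lambda/\log(2d)\to\infty$. The next result shows that both the leading term and the cubic dependence on $\delta$ are intrinsic.

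**Theorem 2.** *Assume $R\ge2$.*

*(i) Along any sequence of problems with $\Lambda\to\infty$, and for every fixed $\delta>0$,*
$$\liminf\ \mathcal E\big((1+\delta)\Lambda\big)\ge\Phi\big(\tfrac12\sqrt{1+\delta}\big)-\Phi\big(\tfrac12\big)>0.$$

*(ii) Let $A=a\mathrm I_d$, $b=a\mathbf 1$, $d\ge2$ and $t^\star=\sup\{t:\mathcal E(t)\le1/2\}$. If $C\log d\le\Lambda\le d^{\,c}$, then*
$$c\,\Lambda^{2/3}\Big(\frac{\log d}{\log\Lambda}\Big)^{1/3}\le\Lambda-t^\star\le C\,\Lambda^{2/3}(\log d)^{1/3}.$$

**Remark 1.** Intensities must be bounded below, because the Fisher information of clean counts diverges at zero. An image $x'\in[0,R-1]^d$ can be treated through $x=x'+\mathbf 1$. One adds simulated counts $\mathrm{Pois}(A\mathbf 1)$ to the data and trains the MPDM on the shifted images.

### 2.2 The conversion algorithm

**From counts to a Gaussian vector.** We pass through a Gaussian observation, for which negative coefficients cause no difficulty. This cannot be done detector by detector, since a detector may receive far less than one photon on average. We instead let all photons draw on a common supply of Gaussian noise.

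Fix $\gamma\in(0,1/10]$, set $h=1/(1-\gamma)$, and define for $s>0$
$$q(s)=\frac{h^2}{\sqrt{2\pi}}\,s^{-5/2}\exp\Big(-\frac{(h-\gamma s)^2}{2s}\Big),\qquad \zeta(s)=h-\gamma s.$$
Then $q$ is a probability density. It can be sampled by drawing $s=h^2/\chi_3^2$ and accepting with probability $e^{-\gamma^2s/2}$.

Attach a vector $v_j\in\mathbb R^d$ to each detector. Let $j(l)$ be the detector of photon $l$, draw independent variables $s_l\sim q$, and output
$$G\sim\mathrm N\Big(\sum_l\zeta(s_l)\,v_{j(l)},\ \ (1+4\gamma)\mathrm I_d-\sum_ls_l\,v_{j(l)}v_{j(l)}^\top\Big).\tag{2}$$
If this covariance is not positive semidefinite, set $G=0$. The procedure does not use the means of the counts.

**Proposition 1.** *Suppose the counts have law $\mathrm{Pois}(m)$, with $\sum_jm_jv_jv_j^\top\preceq\mathrm I_d$ and $\max_j\|v_j\|_2^2\le\ell$. Then*
$$\mathrm{TV}\Big(\mathrm{Law}(G),\ \mathrm N\big(\textstyle\sum_jm_jv_j,\,(1+4\gamma)\mathrm I_d\big)\Big)\le17\,d\,\gamma^{-3}e^{-\gamma^3/(16\ell)}.$$

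The density $q$ is chosen so that
$$\mathbb E\,e^{\theta\zeta(s)-\theta^2s/2}=1+\theta,\qquad\theta\ge-\gamma.\tag{3}$$
Since $\mathbb E(1+\theta)^{N}=e^{m\theta}$ for $N\sim\mathrm{Pois}(m)$, the Laplace transform of $G$ is formally Gaussian. The proof controls the effect of exhausting the noise supply.

**From a Gaussian variable to counts.** Given $g\in\mathbb R$ and $\sigma>0$, define real numbers $S_z(g)$ by
$$\sum_{z\ge0}S_z(g)\,w^z=\exp\big(g(w-1)-\tfrac12\sigma^2(w-1)^2\big).\tag{4}$$
They are rescaled Hermite polynomials and satisfy
$$(z+1)S_{z+1}=(g+\sigma^2)S_z-\sigma^2S_{z-1},\qquad S_{-1}=0.$$
Write $g=(1+2\kappa)\sigma^2$. If $\kappa\ge\gamma$, draw an integer $z\le(1+\kappa)^2\sigma^2$ with probability proportional to $S_z(g)$. Otherwise return $0$.

**Lemma 1.** *These weights are positive. If $g\sim\mathrm N(\lambda,\sigma^2)$ with $\lambda\ge(1+6\gamma)\sigma^2$, the output is within $3\gamma^{-2}e^{-\gamma^3\sigma^2/6}$ of $\mathrm{Pois}(\lambda)$ in total variation.*

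**Matching the variances.** Assigning photons at random to batches gives independent Poisson vectors. For a batch with law $\mathrm{Pois}(p\mu(x))$ and a reference image $u\in\mathsf X$, set
$$v_j=\frac{(p\,\mathcal I(u))^{-1/2}A_j}{\mu_j(u)},\qquad \mathcal L(w)=(p\,\mathcal I(u))^{-1/2}\Big(w-p\sum_jb_jv_j\Big).\tag{5}$$
If $x\le u$, then
$$\sum_jp\mu_j(x)\,v_jv_j^\top\preceq\mathrm I_d,\qquad \mathcal L\Big(\sum_jp\mu_j(x)\,v_j\Big)=x,\qquad\|v_j\|_2^2\le\frac1{p\Lambda}.\tag{6}$$
The first relation follows from $\mu(x)\le\mu(u)$, and the second is a direct computation. The third follows from (1) and $\sum_iA_{ji}^2u_i\le(\sum_iA_{ji}u_i)^2\le\mu_j(u)^2$. A small share of the photons suffices to find a good reference.

**Lemma 2.** *From a batch with $p=\gamma$ one can compute $u\in\mathsf X$ such that $x\le u\le(1+\gamma)x$ with probability at least $1-4d\exp(-2^{-11}\gamma^3\Lambda)$.*

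> **Algorithm 1: conversion to exposure $(1-\delta)\Lambda$**
>
> 1. Set $\gamma=\delta/12$, $p=1-\gamma$ and $t=p\Lambda/[(1+\gamma)(1+4\gamma)(1+6\gamma)]$.
> 2. Set each photon aside with probability $\gamma$, and compute $u$ from these photons by Lemma 2.
> 3. Draw $G$ from the other photons using (2) and (5).
> 4. Set $W=\mathcal L(G)+\mathrm N\big(0,\frac{1+4\gamma}{p}(D_u/\Lambda-\mathcal I(u)^{-1})\big)$.
> 5. For each pixel, apply Lemma 1 to $g=tW_i$ with $\sigma_i^2=tu_i/[(1+\gamma)(1+6\gamma)]$.
> 6. Keep each resulting count with probability $(1-\delta)\Lambda/t$.

The algorithm uses $O(1+\log R)$ weighted least-squares solves, one draw from $q$ per photon, two Gaussian vectors and one recurrence per pixel. Any positive lower bound on $\Lambda$ may be used in its place.

### 2.3 Related work and comparison with the Gaussian case

**Gaussian observations.** For linear Gaussian experiments, an inequality between information matrices is equivalent to an exact conversion (Hansen and Torgersen, 1974). Theorem 1 extends this principle to counts. Theorems 2(ii) and 3 describe two obstructions with no Gaussian counterpart.

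**Related works.** Poisson and Gaussian experiments are compared in the theory of asymptotic equivalence (Nussbaum, 1996; Carter, 2002; Brown et al., 2004), from which we borrow sample splitting for a pilot estimate. The square-root coupling of Brown et al. has squared Hellinger error of order $1/\mu_j$ per detector. Applied to each detector, it needs $\sum_j1/\mu_j\to0$, hence more photons per detector than there are detectors. Theorem 1 gives up a vanishing fraction of the exposure and needs only $\Lambda\gg\log d$.

Lemma 1 follows the method of Lou et al. (2024), who obtain scalar reductions by correcting a signed kernel. Proposition 1 combines Lindeberg interpolation with the variance completion used in martingale central limit theorems (Bolthausen, 1982). Identity (3) is a form of the reciprocal moment of the inverse Gaussian law (Tweedie, 1957). We have not found it used in this way before. Our low-count obstruction is related to the nonexistence of nonnegative unbiased estimators (Jacob and Thiery, 2015). The oracle in Theorem 4, which responds only to correctly distributed noise, adapts an idea from wiretap coding (Ishai et al., 2022).

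In imaging, Zhou et al. (2026) learn a Gaussianizing map for denoising, and Faye et al. (2025) treat general operators by data augmentation and MCMC.

## 3 Application to Poisson Bayesian inverse problems

**High-count regime.** Integrating Theorem 1 over the prior and applying data processing gives the following result.

**Corollary 1.** *Let $\pi$ be any prior on $\mathsf X$, let $X\sim\pi$, and let $Z$ be the output of Algorithm 1. Apply any randomized procedure to $Z$, such as PDPS with an exact or learned denoiser. The joint law of $X$, $Z$ and the result is within $Cd\delta^{-3}e^{-c\delta^3\Lambda}$, in total variation, of its law in the denoising problem with exposure $(1-\delta)\Lambda$.*

PDPS then samples the posterior given $Z$, which in general carries less information than $Y$. For the blur of Example 1, the loss is at most a constant factor in dose. Indeed, $\mathrm{Pois}(aHX)$ can be simulated from $\mathrm{Pois}(aX)$, which in turn can be obtained from blurred data at dose $2Ra/\varsigma^2$, with error $Cde^{-ca}$.

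**Low-count regime.** Our lower bounds apply when many pixels are observed only together with other light.

**Assumption H.** We have $R\ge2$, and the column sums of $A$ are at most $a$, where $a\ge1$. There are $\beta\in(0,1]$ and a set $J$ of $N$ pixels such that
$$(1+\beta)\sum_{i\in J}A_{ji}\le\mu_j(\mathbf 1)\quad\text{for every detector }j.$$

A background satisfies H with $N=d$. Periodic convolution with a fixed finite kernel having at least two nonzero entries satisfies it with $\beta$ fixed and $N$ of order $d$. To see this, choose $J$ so that no detector sees two of its pixels.

**Theorem 3.** *There are universal constants $c_0\in(0,1/2)$ and $N_0$ with the following property. If H holds with $N\ge N_0$, $\beta\ge N^{-c_0}$ and $a\le c_0\log N$, then*
$$\mathcal E(t)\ge1-e^{-N^{1/3}}\qquad\text{for every }t\ge N^{-c_0}.$$

Consider a fixed invertible blur or a fixed background, with $R$ fixed. Theorems 1 and 3 place the transition at a dose of order $\log d$. Above it, a constant fraction of the dose is recovered. Below it, even a polynomially small exposure is out of reach.

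One might hope to avoid conversion by using the denoiser in another way, for example through guidance or Gibbs sampling. The next result excludes this in the worst case. An *algorithm* receives $A$, $b$ and $Y$, has unlimited computation, and accesses the prior only through adaptive evaluations of a learned denoiser $k$.

**Theorem 4.** *Under the assumptions of Theorem 3, suppose also that $\Lambda\ge N^{-c_0/2}$. For every algorithm making at most $e^{N^{1/3}}$ evaluations, there are a prior $\pi$ on $[1,2]^d$ and a function $k$ with values in $[1,2]^d$ such that:*

1. *For every $T>0$, $\int_0^T\mathbb E\|k_s(Z_s)-K^\pi_s(Z_s)\|_1\,\mathrm ds\le(1+T)e^{-N^{1/3}}$.*
2. *A posterior sample given $Y$ equals $X$ with probability at least $1-e^{-N^{1/3}}$. The same holds given clean counts at exposure $N^{-c_0/2}$.*
3. *The output $\hat X$ of the algorithm satisfies $\mathbb E\|\hat X-X\|_2^2\ge cN/a$.*

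In the examples above, $N/a$ is the order of the error of linear inversion without a prior. The error in item 1 dominates the excess of both training losses considered by Pellerin et al. The theorem uses the freedom of a learned denoiser on atypical inputs, and makes no claim about exact denoisers.

## 4 Conclusion

Linear Poisson observations can be converted into clean counts at nearly the exposure allowed by Fisher information, once this exposure is large compared with $\log d$. At low counts, a small blur or background can prevent any efficient use of an accurately trained Poisson denoiser.

We have not determined the constant in the logarithmic threshold or removed the factor $(\log\Lambda)^{1/3}$ in Theorem 2(ii). For ill-conditioned operators, $\Lambda$ is much smaller than $a$, and a gap remains between Theorems 1 and 3. All results are theoretical, and the constants have not been optimized.

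## Appendix A. The conversion algorithm: proofs

### A.1 Proof of Proposition 1

We may assume $\ell\le\gamma^3$, since otherwise the bound exceeds one. We discard detectors with $v_j=0$.

**One photon.** Let $f_h(s)=h(2\pi s^3)^{-1/2}e^{-h^2/(2s)}$ be the density of the Brownian first passage time at level $h$. Its Laplace transform and the strong Markov property give, for $u\ge0$ and $r,S>0$,
$$\int_0^\infty f_h(s)e^{-su^2/2}\mathrm ds=e^{-hu},\qquad\int_0^Sf_h(s)\varphi_{S-s}(r)\,\mathrm ds=\varphi_S(h+r).$$
Differentiating in $h$, with $\partial_hf_h=(1/h-h/s)f_h$, yields
$$\int_0^\infty\frac hsf_h(s)e^{-su^2/2}\mathrm ds=\Big(\frac1h+u\Big)e^{-hu},\tag{7}$$
$$\int_0^S\frac hsf_h(s)\varphi_{S-s}(r)\,\mathrm ds=\Big(\frac1h+\frac{h+r}S\Big)\varphi_S(h+r).\tag{8}$$

We have $q(s)=\frac hsf_h(s)e^{\gamma h-\gamma^2s/2}$ and $1/h+\gamma=1$. Taking $u=\gamma+\theta$ in (7) proves (3), and in particular $\int q=1$. Taking $u=0$ gives
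$$\mathbb E\,e^{\gamma^2s/2}=(1-\gamma)e^{\gamma/(1-\gamma)}\le1+\tfrac12\gamma^2(1+2\gamma).\tag{9}$$
The inequality holds because the middle expression has derivative $\frac\gamma{1-\gamma}e^{\gamma/(1-\gamma)}\le\gamma+3\gamma^2$ on $[0,1/10]$.

Finally, multiply (8) by $e^{\gamma(h+r)-\gamma^2S/2}$ and put $y=h+r-\gamma S$. This gives the exact identity
$$\int_0^Sq(s)\,\varphi_{S-s}(y-\zeta(s))\,\mathrm ds=\Big(1+\frac yS\Big)\varphi_S(y),\qquad y>h-\gamma S.\tag{10}$$

**The covariance stays positive.** Let $V=\sum_ls_lv_{j(l)}v_{j(l)}^\top$ and $\vartheta=\gamma^2/(2\ell)$. For independent random symmetric matrices $M_l$, Lemma 3.4 of Tropp (2012) states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_lM_l\Big)\le\operatorname{tr}\exp\Big(\sum_l\log\mathbb Ee^{M_l}\Big).$$
Given the number of photons, the terms of $V$ are i.i.d. Applying the lemma and averaging over this Poisson number gives
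$$\mathbb E\operatorname{tr}e^{\vartheta V}\le\operatorname{tr}\exp\Big(\sum_jm_j\,\mathbb E\big[e^{\vartheta sv_jv_j^\top}-\mathrm I_d\big]\Big).$$
By convexity, $e^{\vartheta sv_jv_j^\top}-\mathrm I_d\preceq\ell^{-1}(e^{\gamma^2s/2}-1)v_jv_j^\top$. By (9), the trace above is at most $d\,e^{\vartheta(1+2\gamma)}$. Therefore
$$\mathbb P\big(V\not\preceq(1+3\gamma)\mathrm I_d\big)\le d\,e^{-\gamma^3/(2\ell)}.\tag{11}$$

**Interpolation.** Fix a Borel set $B$ and write $\Psi(w,\Sigma)=\mathrm N(w,\Sigma)(B)$. Give the photons independent uniform arrival times $r_l\in[0,1]$, and set
$$w_r=(1-r)\sum_jm_jv_j+\sum_{r_l\le r}\zeta(s_l)v_{j(l)},\qquad\Sigma_r=(1+4\gamma)\mathrm I_d-\sum_{r_l\le r}s_lv_{j(l)}v_{j(l)}^\top.$$
Let $S_j=\gamma/\|v_j\|_2^2$, and call photon $l$ *large* if $s_l\ge S_{j(l)}$. Let $\tau$ be the first time at which a large photon arrives or $\Sigma_r\not\succeq\gamma\mathrm I_d$.

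For $r\le\tau$, put $M_r=0$ if a large photon has arrived, and $M_r=\Psi(w_r,\Sigma_r)$ otherwise. This is well defined, because a photon that is not large lowers the covariance by at most $\gamma\mathrm I_d$.

Before $\tau$, the function $\Psi(\cdot,\Sigma_r)$ is smooth with bounded gradient. The drift of $M$ at state $(w,\Sigma)$ is $\sum_jm_j\Delta_j$, where
$$\Delta_j=\int_0^{S_j}q(s)\Psi\big(w+\zeta(s)v_j,\Sigma-sv_jv_j^\top\big)\mathrm ds-\Psi(w,\Sigma)-v_j^\top\nabla_w\Psi(w,\Sigma).$$
Write $S=S_j$. Since $\Sigma\succeq Sv_jv_j^\top$, the function $F(y)=\Psi(w+yv_j,\Sigma-Sv_jv_j^\top)$ is well defined, with values in $[0,1]$. Gaussian convolution gives
$$\Delta_j=\int F(y)\Big[\int_0^Sq(s)\varphi_{S-s}(y-\zeta(s))\,\mathrm ds-\Big(1+\frac yS\Big)\varphi_S(y)\Big]\mathrm dy.$$
By (10), the bracket vanishes for $y>h-\gamma S$. Since $\gamma S\ge1/\gamma\ge2h$, the remaining values satisfy $y\le-\gamma S/2$, and there the bracket is at least $-\varphi_S(y)$. Hence
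$$\Delta_j\ge-e^{-\gamma^3/(8\|v_j\|_2^2)}\ge-16\gamma^{-3}\|v_j\|_2^2\,e^{-\gamma^3/(16\ell)}.$$
As $\sum_jm_j\|v_j\|_2^2\le d$, the compensation formula yields
$$\mathbb EM_{1\wedge\tau}\ge M_0-16d\gamma^{-3}e^{-\gamma^3/(16\ell)}.$$

On $\{\tau>1\}$, $M_1$ is the conditional probability that $G\in B$. On $\{\tau\le1\}$, either $M_\tau=0$ or the event in (11) occurs. Thus $\mathbb EM_{1\wedge\tau}\le\mathbb P(G\in B)+de^{-\gamma^3/(2\ell)}$. Since $M_0$ is the target probability of $B$, taking the supremum over $B$ concludes the proof. ∎

### A.2 Proof of Lemma 1

Let $z_*=(1+\kappa)^2\sigma^2$.

**Positivity.** Suppose $\kappa\ge\gamma$ and put $\alpha=(1+\kappa)\sigma^2$. We have $S_0>0$. The ratios $\rho_z=zS_z/S_{z-1}$ satisfy $\rho_1=2\alpha$ and $\rho_{z+1}=2\alpha-\sigma^2z/\rho_z$. By induction, $\rho_{z+1}\ge\alpha$ as long as $z\le\alpha^2/\sigma^2=z_*$.

**Size of the discarded weights.** For any $\kappa\in\mathbb R$ and $|w|=r$, the logarithm of the modulus of (4) is
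$$\sigma^2\big[\kappa^2+\tfrac12(r^2-1)-(\operatorname{Re}w-1-\kappa)^2\big].$$
Cauchy's estimate therefore gives
$$|S_z(g)|\le r^{-z}\exp\big(\sigma^2[\kappa^2+\tfrac12(r^2-1)]\big),\qquad r>0.\tag{12}$$

For $\kappa\ge\gamma$, take $r=1+\kappa$. The function $\chi(\kappa)=(1+\kappa)^2\log(1+\kappa)-\kappa-\frac32\kappa^2$ vanishes at zero together with its first two derivatives, and $\chi'''=2/(1+\kappa)$. Hence $\chi(\kappa)\ge\chi(\gamma)\ge\gamma^3/6$, and
$$\sum_{z>z_*}|S_z(g)|\le(1+1/\kappa)e^{-\sigma^2\chi(\kappa)}\le\frac2\gamma e^{-\gamma^3\sigma^2/6}=:e_1.$$

For arbitrary $\kappa$, the choice $r^2=1+2/\sigma^2$ gives $\sum_z|S_z(g)|\le e(\sigma^2+2)e^{\sigma^2\kappa^2}$. Now $\kappa\sim\mathrm N(\bar\kappa,1/(4\sigma^2))$ with $\bar\kappa\ge3\gamma$. On $\{\kappa<\gamma\}$ we have $\kappa^2-(\kappa-\bar\kappa)^2\le-3\gamma^2$. A Gaussian integral then gives
$$\mathbb E\Big[\mathbb 1_{\kappa<\gamma}\sum_z|S_z(g)|\Big]\le4(\sigma^2+2)e^{-3\gamma^2\sigma^2}=:e_2.$$

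**Conclusion.** Taking expectations in (4), as (12) permits, shows that $\mathbb ES_z(g)=e^{-\lambda}\lambda^z/z!$.

Since $\sum_zS_z(g)=1$, the normalizing constant of the sampler is at most $1+e_1$ when $\kappa\ge\gamma$. In that case it gives any set $B$ probability at least $\sum_{z\in B}S_z(g)-2e_1$. The total variation error is thus at most $2e_1+e_2$. Using $\sigma^2e^{-2\gamma^2\sigma^2}\le1/(2\gamma^2)$ and $\gamma\le1/10$, this is at most $3\gamma^{-2}e^{-\gamma^3\sigma^2/6}$. ∎

### A.3 Proof of Lemma 2

Consider a batch $Y'\sim\mathrm{Pois}(p\mu(x))$ and a reference $u\ge x$, and let $\hat x=\mathcal L(\sum_jY'_jv_j)$. By (1), row $i$ of $(p\mathcal I(u))^{-1/2}$ has squared norm at most $u_i/(p\Lambda)$.

By (6), $(\hat x_i-x_i)/\sqrt{u_i}$ is therefore a centered linear combination of independent Poisson variables. Its variance and the absolute values of its coefficients are at most $1/(p\Lambda)$. Bernstein's inequality gives
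$$\mathbb P\big(|\hat x_i-x_i|>\alpha\sqrt{u_i}\big)\le2\exp\Big(-\frac{\alpha^2p\Lambda}{2+2\alpha/3}\Big).\tag{13}$$

Let $n\ge1$ be the least integer with $64^n\ge R$, and start from $u=R\mathbf 1$. For $r=n,n-1,\dots,1$, use a fresh batch with $p=2^{-r}\gamma$ and set $\alpha=4^{r-3}\gamma$. Replace each $u_i$ by the projection of $\hat x_i+\alpha\sqrt{u_i}$ onto $[1,R]$. These batches use a total fraction less than $\gamma$.

Suppose that $x\le u\le64^rx$ before round $r$, which holds for $r=n$. If no event in (13) occurs, then since $x_i\ge1$, the new reference satisfies
$$x_i\le u_i^{\rm new}\le x_i+2\alpha\sqrt{u_i}\le(1+32^{r-1}\gamma)x_i.$$
For $r\ge2$, the last factor is at most $64^{r-1}$, so the induction continues. For $r=1$, it equals $1+\gamma$.

Since $2+2\alpha/3\le4^r$, round $r$ fails with probability at most $2d\exp(-2^{r-12}\gamma^3\Lambda)$. The sum over $r$ is at most the stated bound whenever that bound is below one. ∎

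### A.4 Proof of Theorem 1

Condition on a reference with $x\le u\le(1+\gamma)x$. The remaining photons are independent of $u$. By (6), Proposition 1 applies with $\ell=1/(p\Lambda)$. Up to its error, $W$ has law $\mathrm N\big(x,\frac{1+4\gamma}{p\Lambda}D_u\big)$.

Under this law, the variables $tW_i$ are independent with laws $\mathrm N(tx_i,\sigma_i^2)$. Our choices give
$$tx_i\ge(1+6\gamma)\sigma_i^2,\qquad\sigma_i^2\ge\Lambda/4,\qquad t\ge(1-12\gamma)\Lambda=(1-\delta)\Lambda.$$
Lemma 1 thus applies to each pixel, and the final thinning is valid. The total error is at most
$$4d\,e^{-2^{-11}\gamma^3\Lambda}+17d\gamma^{-3}e^{-\gamma^3p\Lambda/16}+3d\gamma^{-2}e^{-\gamma^3\Lambda/24}.\qquad∎$$

## Appendix B. Lower bounds: proofs

### B.1 Proof of Theorem 2(i)

By compactness, there are $x\in\mathsf X$ and $w\in\mathbb R^d$ with $w^\top\mathcal I(x)w=\Lambda\sum_iw_i^2/x_i=1$. Then $|w_i|\le x_i/\sqrt\Lambda$, which is at most $R-1$ for $\Lambda\ge4$. We can therefore choose $x^0,x^1\in\mathsf X$ with $x^1-x^0=w$ and with each $x_i$ between $x_i^0$ and $x_i^1$. In both experiments, all means at $x^0$ and $x^1$ are within a factor $1\pm\Lambda^{-1/2}$ of those at $x$.

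Consider Poisson vectors with means $m^0,m^1$ such that
$$\max_j|m_j^1/m_j^0-1|\to0,\qquad\sum_j(m_j^1-m_j^0)^2/m_j^0\to\Delta^2.$$
Under the two laws, the log-likelihood ratio has means tending to $\mp\Delta^2/2$, variance tending to $\Delta^2$, and vanishing higher cumulants. The total variation distance thus tends to $2\Phi(\Delta/2)-1$.

Here $\Delta^2=1$ for the observations and $\Delta^2=1+\delta$ for the targets. By data processing, the distance between the targets is at most the distance between the observations plus $2\mathcal E((1+\delta)\Lambda)$. ∎

### B.2 A single pixel

Let $\varepsilon(t)$ be the conversion error from the scalar observation $\mathrm{Pois}(a(x+\beta))$ to $\mathrm{Pois}(tx)$, for $x\in[1,2]$. For bounded $f$, we will use
$$\Big|\frac{\mathrm d^n}{\mathrm dx^n}\mathbb E_xf(Y)\Big|\le(2a)^n\|f\|_\infty,\qquad x\ge-\beta.\tag{14}$$
This holds because differentiation replaces $f$ by $a(f(\cdot+1)-f)$.

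**Lemma 3.** *If $a\ge1$ and $t,\beta\in(0,1]$, then $\varepsilon(t)\ge(t\beta)^4e^{-Ca}$.*

*Proof.* Let $Q$ have error $\epsilon$, and set $H(x)=\mathbb E_xQ(Y,\{0\})-e^{-tx}$. Then $|H|\le\epsilon$ on $[1,2]$. The observation is still defined at the negative intensity $-\beta$, where
$$H(-\beta)\le1-e^{t\beta}\le-t\beta.$$

Interpolate $H$ at the $n$ nodes $1+l/n$, $0\le l<n$. At $-\beta$, the absolute values of the Lagrange polynomials sum to at most
$$\sum_{l=0}^{n-1}\frac{(3n)^{n-1}}{l!\,(n-1-l)!}\le(6e)^n.$$
By (14), $|H^{(n)}|\le4(2a)^n$ on $[-\beta,2]$. The interpolation remainder formula gives
$$t\beta\le(6e)^n\epsilon+4(6ea/n)^n.$$
For $n=\lceil45a+\log(8/(t\beta))\rceil$, the last term is at most $4e^{-n}\le t\beta/2$. The result follows from $6e<e^3$. ∎

**Lemma 4.** *Let $\beta=1$ and $a=2\Lambda$. There is a universal $\delta_0>0$ such that, for $\Lambda^{-1/3}\le\delta\le\delta_0$,*
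$$\varepsilon\big((1-\delta)\Lambda\big)\ge\Lambda^{-C\delta^3\Lambda}.$$

*Proof.* We exhibit a nonnegative polynomial whose expectation under an exact conversion would be negative. Taking $\delta_0$ small ensures that $\Lambda$ is large.

Put $t=(1-\delta)\Lambda$. Take a conversion with error $\epsilon$, where we may enlarge $\epsilon$ so that $e^{-\Lambda^2}\le\epsilon\le1$. Let $Z$ be the minimum of its output and $\Lambda^2$, and define
$$H_r(x)=\mathbb E_xZ^r-\mathbb E[\mathrm{Pois}(tx)^r].$$

*Moments of an exact conversion.* Define a linear functional $\tilde{\mathbb E}$ on polynomials in $(Y,Z)$ through the generating function
$$\tilde{\mathbb E}\,e^{\theta Z+\phi Y}=\exp\big(2a(e^\phi-1)+t(2e^\phi-1)(e^\theta-1)\big).$$
At $x=1$, tilting the law of $Y$ by $e^{\phi Y}$ moves the intensity to $2e^\phi-1$. Consequently,
$$(\mathbb E_1-\tilde{\mathbb E})[e^{\phi Y}Z^r]=e^{2a(e^\phi-1)}H_r(2e^\phi-1).\tag{15}$$

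Let $r\le n\le\Lambda$, with $n\ge1$. The error bound and a Poisson tail estimate give $|H_r|\le2\Lambda^{2n}\epsilon$ on $[1,2]$. The Poisson moment is a polynomial of degree $r$ in $x$, so (14) gives $|H_r^{(2n)}|\le\Lambda^{Cn}$.

The Taylor polynomial of $H_r$ at $1$, of degree $2n-1$, is therefore bounded by $\Lambda^{Cn}\epsilon$ on $[1,1+\epsilon^{1/(2n)}]$. By Markov's polynomial inequality, each differentiation multiplies this bound by at most $8n^2\epsilon^{-1/(2n)}$. Hence $|H_r^{(l)}(1)|\le\Lambda^{Cn}\sqrt\epsilon$ for $l\le n$. Differentiating (15) at $\phi=0$ yields
$$\big|(\mathbb E_1-\tilde{\mathbb E})[Y^lZ^r]\big|\le\Lambda^{Cn}\sqrt\epsilon,\qquad l,r\le n.\tag{16}$$

*A violation of Jensen's inequality.* Let $\rho=t/a=(1-\delta)/2$ and $U=Z-\rho(Y-a)$. Then $\tilde{\mathbb E}e^{\theta U}=e^{\psi(\theta)}$, where
$$\psi(\theta)=t\theta+2a(e^{-\rho\theta}-1)+t(2e^{-\rho\theta}-1)(e^\theta-1).$$
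Expansion gives $\psi(0)=\psi'(0)=0$ and, uniformly over complex $|\omega|\le12$,
$$\psi(\delta\omega)=t\delta^3\Big(\frac{\omega^2}2-\frac{\omega^3}6+O(\delta)\Big).$$
Since $t\delta^3\ge1/2$, we have $\psi(6\delta)\le-8$.

For even $n$, let $P(U)=\sum_{r=2}^n(6\delta U)^r/r!$. This polynomial is nonnegative. This is clear for $U\ge0$, and for $u<0$ an even-order Taylor polynomial of the exponential is at least $e^u\ge1+u$.

On the other hand, Cauchy's estimate on $|\theta|=12\delta$ gives
$$\tilde{\mathbb E}P(U)\le e^{\psi(6\delta)}-1+2^{-n}e^{C\delta^3\Lambda}\le-\tfrac12$$
for $n=2\lceil C_1\delta^3\Lambda\rceil$, with $C_1$ a large constant. For small $\delta_0$ we have $n\le\Lambda$.

The coefficients of $P(U)$ as a polynomial in $(Y,Z)$ have absolute sum at most $\Lambda^{Cn}$. Thus (16) forces $1/2\le\Lambda^{Cn}\sqrt\epsilon$. The resulting lower bound on $\epsilon$ exceeds $e^{-\Lambda^2}$, so it also applies to the original error. ∎

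### B.3 From one pixel to many

Assume H, and fix $x_i=1$ for $i\notin J$. Then $Y$ can be simulated from $\tilde Y\sim\mathrm{Pois}(a(x_J+\beta\mathbf 1))$. Send each count at pixel $i$ to detector $j$ with probability $A_{ji}/a$, and add independent counts with means $\mu_j(\mathbf 1)-(1+\beta)\sum_{i\in J}A_{ji}$. We construct $Y$ in this way below.

**Lemma 5.** *Fix $t>0$ and put $\xi=\exp(-N\varepsilon(t)^2/256)$. There are a probability measure $\nu\ge\frac12\mathrm{Unif}[1,2]$ on $[1,2]$ and sets $E_s\subset[1,2]^J\times\mathbb N^J$, for $s\ge t$, with the following properties.*

1. *For every $x$ and every $s\ge t$, if $Z\sim\mathrm{Pois}(sx)$, then $\mathbb P((x,Z)\notin E_s)\le\xi$.*
2. *Let $X_J\sim\nu^{\otimes J}$. If a random pair $(s,z)$ with $s\ge t$ is conditionally independent of $X_J$ given $\tilde Y$, then $\mathbb P((X_J,z)\in E_s)\le\xi$.*

*In particular, $\mathcal E(t)\ge1-2\xi$.*

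*Proof.* We may assume $\varepsilon(t)>0$. For every sub-Markov kernel $Q$ on $\mathbb N$,
$$\sup_{x\in[1,2],\ B\text{ finite}}\big\{\mathrm{Pois}(tx)(B)-\mathrm{Pois}(a(x+\beta))Q(B)\big\}\ge\varepsilon(t).$$
These kernels form a compact convex set for the product topology, on which each expression in braces is continuous and affine. The minimax theorem (Fan, 1953) lets us exchange the minimum over $Q$ with the supremum over finite mixtures of pairs $(x,B)$. Some mixture therefore has average at least $\varepsilon(t)/2$ for every $Q$.

Let $\nu_0$ be its first marginal, and let $f_0(x,z)$ be the conditional probability that $z\in B$ given $x$. Set $f(x,z)=f_0(x,z)-\mathbb Ef_0(x,\mathrm{Pois}(tx))$ on the support of $\nu_0$, and $f=0$ elsewhere. Put $\nu=\frac12(\nu_0+\mathrm{Unif}[1,2])$ and $\eta=\varepsilon(t)/4$.

For one pixel with prior $\nu$, define $g(y)=\sup_z\mathbb E[f(X,z)\mid\tilde Y=y]$. Both $f$ and $g$ take values in $[-1,1]$. Choosing nearly maximizing deterministic kernels shows that $\mathbb Eg(\tilde Y)\le-\eta$. Now let
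$$f_s(x,z)=\mathbb Ef\big(x,\mathrm{Bin}(z,t/s)\big),\qquad E_s=\Big\{(x,z):\sum_{i\in J}f_s(x_i,z_i)\ge-N\eta/2\Big\}.$$

In item 1, thinning shows that the summands are centered. Hoeffding's inequality gives the bound $e^{-N\eta^2/8}\le\xi$.

In item 2, condition on $(\tilde Y,s,z)$. The summands are then independent, with means at most $g(\tilde Y_i)$. Applying Hoeffding's lemma to them, and then to the variables $g(\tilde Y_i)$, gives
$$\mathbb E\exp\Big(\theta\sum_{i\in J}f_s(X_i,z_i)\Big)\le e^{N(\theta^2-\theta\eta)},\qquad\theta>0.$$
Markov's inequality with $\theta=\eta/4$ gives the bound $e^{-N\eta^2/16}=\xi$.

The output of any conversion satisfies the hypothesis of item 2. Comparing the two items at $s=t$ proves the last claim. ∎

**Proof of Theorem 3.** For small $c_0$, Lemma 3 gives $\varepsilon(N^{-c_0})\ge N^{-(8+C)c_0}\ge N^{-1/4}$. Apply Lemma 5 with $\xi\le e^{-\sqrt N/256}$, and use the monotonicity of $\mathcal E$. ∎

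**Proof of Theorem 2(ii).** The range of $\Lambda$ forces $d$ to be large. The upper bound follows from Theorem 1, with $\delta^3$ a large multiple of $\log d/\Lambda$.

For the lower bound, take $\delta^3=c_1\log d/(\Lambda\log\Lambda)$ with $c_1$ small. The assumed range, with $c\le c_1$, ensures $\Lambda^{-1/3}\le\delta\le\delta_0$. Lemma 4 gives $\varepsilon((1-\delta)\Lambda)\ge d^{-1/4}$. Lemma 5, with $N=d$ and $\beta=1$, then gives $\mathcal E((1-\delta)\Lambda)>1/2$. ∎

### B.4 Proof of Theorem 4

Apply Lemma 5 with $t=N^{-c_0}$, so that $\xi\le e^{-\sqrt N/256}$. Let $\bar\pi$ be the law of an image whose pixels are i.i.d. from $\nu$ on $J$ and equal to $1$ elsewhere. Draw $M=\lceil e^{4tN}\rceil$ independent images $x^1,\dots,x^M$ from $\bar\pi$, and let $\pi$ be their empirical distribution.

For $s<t$, set $k_s=K_s^{\bar\pi}$. For $s\ge t$, let $k_s(z)$ be the posterior mean computed from only those images $x^l$ with $(x^l_J,z_J)\in E_s$. If there is no such image, set $k_s(z)=\mathbf 1$.

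**Accuracy.** For $s\ge t$, item 1 of Lemma 5 shows that the omitted images have expected posterior mass at most $\xi$. Hence $\mathbb E\|k_s(Z_s)-K_s^\pi(Z_s)\|_1\le N\xi$.

For $s<t$, write $p_s(z\mid x)$ for the Poisson likelihood. The same error equals
$$\sum_{i\in J}\sum_z\Big|\frac1M\sum_l\big(x_i^l-[k_s(z)]_i\big)\,p_s(z\mid x^l)\Big|.$$
The inner summands are independent and centered under the draw of the images. The expectation of the display is therefore at most
$$\frac N{\sqrt M}\sum_z\max_{x\in\operatorname{supp}\bar\pi}p_s(z\mid x)\le\frac{Ne^{sN}}{\sqrt M}\le Ne^{-tN}.$$
Here we bounded the likelihood of each pixel in $J$ by $e^{-s}(2s)^{z_i}/z_i!$.

**Recoverability.** Consider any experiment with effective exposure at least $\Lambda'=N^{-c_0/2}$. For $x,x'\in[1,2]^d$, applying (1) at $2\cdot\mathbf 1$ bounds the Hellinger affinity of the two observation laws:
$$\exp\Big(-\frac12\sum_j\big(\sqrt{\mu_j(x)}-\sqrt{\mu_j(x')}\big)^2\Big)\le e^{-\Lambda'\|x-x'\|_2^2/16}.$$
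Since $\nu\ge\frac12\mathrm{Unif}[1,2]$, its average over two independent images is at most $e^{-c\Lambda'N}$.

Using $pp'/(p+p')\le\sqrt{pp'}$ for each pair of images, a posterior sample differs from $X$ with average probability at most $Me^{-c\Lambda'N}$. This is at most $e^{-tN}$ for large $N$. By Markov's inequality and $tN\ge\sqrt N$, items 1 and 2 of the theorem hold except on a set of priors of probability at most $e^{-N^{1/3}}$.

**Denoiser calls.** We may project the output onto $[1,2]^d$ and count only the error on $J$, which is then at most $N$. Let $k'$ be defined like $k$, but with the true image removed from the list. Then $k'$ is independent of $(X,\tilde Y,Y)$.

Run the algorithm with $k'$. Its queries and its output are conditionally independent of $X$ given $\tilde Y$. The two denoisers agree at a query $(s,z)$ unless $s\ge t$ and $(X_J,z_J)\in E_s$. By item 2 of Lemma 5, the runs with $k$ and $k'$ coincide except with probability $e^{N^{1/3}}\xi$.

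The run with $k'$ has error at least $N$ times the Bayes risk of one pixel under $\nu$. The measure $\nu$ dominates one quarter of the density $2\sin^2(\pi x)$ on $[1,2]$, whose Fisher information is $4\pi^2$. The observation $\tilde Y_i$ has Fisher information at most $a$. The van Trees inequality bounds the Bayes risk below by the reciprocal of the sum of these informations (Gill and Levit, 1995). The risk under $\nu$ is therefore at least $1/[4(a+4\pi^2)]$.

Averaged over the prior, the error of the actual run is thus at least $cN/a$ for large $N$. The priors that violate item 1 or item 2 contribute at most $Ne^{-N^{1/3}}$ to this average. Some prior therefore satisfies all three items. ∎
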